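\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\range}{range}

\title{On Bi-Optimality in Deep Linear Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a linear network is trained on an underdetermined system, the initial
weights decide which solution is found. Gruber and Avron showed that a certain
rank-one form of the weights survives gradient descent, and deduced that a
non-zero limit is bi-optimal: the predictor has minimum norm, and so does each
layer given the others. We prove their theorem by one substitution, and obtain
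all of its optimality consequences from one norm inequality. The method applies
at every depth. It recovers their results for two hidden layers, one of which
needs a small correction, and shows that the reduction to $O(n)$ variables for
$n$ equations, which they conjectured to fail for deeper networks, remains
possible.
\end{abstract}

\section{Introduction}

An overparameterized network can fit its training data in many ways, and the
fit that gradient descent selects depends on where it starts. Linear networks
allow this dependence to be studied exactly. Given a wide matrix $A$ and a
target $b$, a linear network with $h$ hidden layers is trained by minimizing
\[
L(W_1,\dots,W_h,x)=\tfrac12\|AW_1\cdots W_hx-b\|^2 .
\]
Two questions can be asked about the outcome:
\begin{enumerate}
\item Is the predictor $y=W_1\cdots W_hx$ the shortest solution of $Ay=b$?
\item Is each layer as small as it can be, given the other layers?
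\end{enumerate}

Gruber and Avron \cite{GA} call the weights \emph{bi-optimal} when both answers
are positive. Their central result, the bi-optimality theorem
\cite[Theorem 6 and Corollary 7]{GA}, concerns $h=1$. It says that gradient
descent preserves the form $W=A^\T vx^\T$ as long as $x\neq0$, and that a
non-zero limit of such iterates is bi-optimal. Their proof expands two cubic
matrix expressions into eight terms each and matches the terms in pairs. It
then establishes convergence of the vectors $v$ by means of a pseudoinverse,
and checks a separate row-space condition for each of three minimization
problems, one of them through Kronecker products. The version for $h=2$
\cite[Theorem 12 and Corollary 14]{GA} takes a different argument and four more
lemmas.

In this work we remove all of these steps. The form of $W$ is preserved because
a gradient step only rescales $x$. The limit is bi-optimal because the norm of
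its predictor \emph{equals} the product of the norms of its layers, so a
smaller layer would yield a solution shorter than the shortest one
(Section~\ref{sec:norm}). This equality passes to the limit by continuity, and
no auxiliary vector has to be tracked. The proof of the bi-optimality theorem
is complete at the end of Section~\ref{sec:one}.

We then turn to arbitrary depth, where one further lemma suffices
(Section~\ref{sec:deep}). There we collapse the network to $n+1$ variables,
where $n$ is the number of equations, and recover the results for $h=2$.

\subsection{Related Work}

The problem, the statements for $h\le2$ and the idea of collapsing the network
belong to Gruber and Avron \cite{GA}. They also observe that $x_{k+1}$ is a
multiple of $x_k$, but only after proving their theorem, while using it to
design their Algorithm~3. Our proof of Theorem~\ref{thm:main} rests on the fact
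that this observation needs only the induction hypothesis, and can therefore
replace the entire induction step.

Closest to Section~\ref{sec:deep} is the work of Radhakrishnan et al.\
\cite[Proposition 1]{RNBU}. They define alignment through singular value
decompositions, and show that a scalar-output linear network of any depth has
an initialization from which its layers stay aligned. Invariant families of
weights also arise from symmetries of the loss \cite{Jacot,Chen,Ziyin}, and Lyu
and Zhu \cite{LZ} study the implicit bias of networks with rank-one layers. The
invariance of aligned weights is thus a known phenomenon. We verify it directly
from the gradient, with no decomposition, change of basis or group action.

The inequality in Lemma~\ref{lem:norm} is familiar from the study of the least
weight norm needed to represent a linear predictor; see Gunasekar et al.\
\cite{GLSS} and, for a recent account, \cite[Appendix A]{Landau}. Ji and
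Telgarsky \cite{JT} likewise interpret aligned layers as a minimum norm
solution. We use this idea in place of the layer-by-layer analysis of
\cite{GA}. Our contribution is the resulting proof, and we claim no novelty for
its individual ingredients. It uses no result from the papers above.

\section{Preliminaries}

\subsection{Notation}

As in \cite{GA}, the matrix $A\in\R^{n\times d}$ has rank $n<d$, the target
$b\in\R^n$ is non-zero, hidden layers are $d\times d$, and $\alpha>0$ is the
step size. Thus $A^\T$ is injective and $AA^\T$ is invertible. A consistent
linear system has exactly one solution of minimum norm, and for $Ay=b$ we call
it $\theta^\star$.

Vectors are columns, and $\|\cdot\|$ always denotes the Frobenius norm, which
on vectors is the Euclidean norm. We use the identity $\|uw^\T\|=\|u\|\|w\|$
for vectors, and the inequality $\|MN\|\le\|M\|\|N\|$, which follows by
applying Cauchy--Schwarz to each entry of $MN$.

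\subsection{Minimum Norm Solutions in Factored Form}
\label{sec:norm}

The following lemma does not involve gradient descent. Every optimality
statement in this paper is an instance of it.

\begin{lemma}\label{lem:norm}
Suppose that the vector $y=W_1\cdots W_m$ solves $Ay=b$, and that
\begin{equation}\label{eq:tight}
y\in\range(A^\T),\qquad \|y\|=\|W_1\|\cdots\|W_m\| .
\end{equation}
Then $y=\theta^\star$, and each $W_j$ is the minimum norm solution $Z$ of
$AW_1\cdots W_{j-1}ZW_{j+1}\cdots W_m=b$.
\end{lemma}

\begin{proof}
Any other solution differs from $y$ by a vector in $\ker A$, which is
orthogonal to $y$. Hence $y=\theta^\star$. Whenever $AZ_1\cdots Z_m=b$, it
follows that
\begin{equation}\label{eq:chain}
\|W_1\|\cdots\|W_m\|=\|\theta^\star\|\le\|Z_1\cdots Z_m\|
\le\|Z_1\|\cdots\|Z_m\| .
\end{equation}
Take $Z_i=W_i$ for $i\ne j$ and cancel these norms, which are non-zero because
$b\neq0$.
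\end{proof}

\section{Bi-Optimality in One Hidden Layer Linear Networks}
\label{sec:one}

In this section $L(W,x)=\frac12\|AWx-b\|^2$. In terms of the residual
$r_k=AW_kx_k-b$, gradient descent reads
\begin{equation}\label{eq:gd}
W_{k+1}=W_k-\alpha A^\T r_kx_k^\T,\qquad
x_{k+1}=x_k-\alpha W_k^\T A^\T r_k .
\end{equation}
The next two statements are Theorem 6 and Corollary 7 of \cite{GA}.

\begin{theorem}[bi-optimality]\label{thm:main}
Assume that $W_0=A^\T v_0x_0^\T$ with $v_0\in\R^n$, and that no $x_k$ vanishes.
Then every iterate has the form $W_k=A^\T v_kx_k^\T$ with $v_k\in\R^n$.
\end{theorem}

\begin{proof}
We use induction on $k$. Substituting $W_k=A^\T v_kx_k^\T$ in \eqref{eq:gd}
gives
\[
W_{k+1}=A^\T(v_k-\alpha r_k)\,x_k^\T,\qquad x_{k+1}=c_kx_k,
\]
where $c_k=1-\alpha v_k^\T AA^\T r_k$ is a scalar. It is non-zero because
$x_{k+1}\ne0$, so we may take $v_{k+1}=(v_k-\alpha r_k)/c_k$.
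\end{proof}

\begin{corollary}\label{cor:main}
Assume in addition that $(W_k,x_k)\to(W_\infty,x_\infty)$ with $x_\infty\ne0$.
Then $AW_\infty x_\infty=b$, and:
\begin{enumerate}
\item $W_\infty x_\infty=\theta^\star$;
\item $x_\infty$ has the least norm among all $z$ with $AW_\infty z=b$;
\item $W_\infty$ has the least Frobenius norm among all $Z$ with
$AZx_\infty=b$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the limit, the first update in \eqref{eq:gd} gives
$A^\T r_\infty x_\infty^\T=0$, so $r_\infty=0$. By Theorem~\ref{thm:main}, the
vector $W_kx_k=\|x_k\|^2A^\T v_k$ lies in $\range(A^\T)$ and has norm
$\|W_k\|\|x_k\|$. Thus \eqref{eq:tight} holds at every iterate, and by
continuity at the limit. Lemma~\ref{lem:norm} gives all three claims.
\end{proof}

\section{Bi-Optimality in Deep Linear Networks}
\label{sec:deep}

\subsection{Aligned weights at any depth}

We now allow any $h\ge1$, and regard $x$ as a last layer $W_{h+1}$. For
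$s\in\R^n$ and $1\le j\le h+1$, define the outer product
\begin{equation}\label{eq:G}
G_j(s)=\big[(AW_1\cdots W_{j-1})^\T s\big]\,
\big[W_{j+1}\cdots W_{h+1}\big]^\T .
\end{equation}
The first bracket is $A^\T s$ when $j=1$, and the second is the scalar $1$ when
$j=h+1$. With $r=AW_1\cdots W_{h+1}-b$ we have $\nabla_{W_j}L=G_j(r)$, so a
gradient step replaces every $W_j$ by $W_j-\alpha G_j(r)$. The form in
Theorem~\ref{thm:main} is $W_1=G_1(v)$, and the identities sought in \cite{GA}
for deeper networks say that $W_j=G_j(s_j)$ for suitable vectors $s_j$.

Fix unit vectors $q_1,\dots,q_h\in\R^d$, put $q_{h+1}=1$, and consider the
linear spaces
\[
S_1=\{A^\T p\,q_1^\T: p\in\R^n\},\qquad
S_j=\{t_j\,q_{j-1}q_j^\T: t_j\in\R\}\quad(2\le j\le h+1).
\]
We call the weights \emph{aligned} if $W_j\in S_j$ for all $j$, and use
$p,t_2,\dots,t_{h+1}$ as their coordinates. In a product of consecutive aligned
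layers the inner vectors cancel, since $q_i^\T q_i=1$.

\begin{lemma}\label{lem:G}
At aligned weights, $G_j(\R^n)\subseteq S_j$ for every $j$. Equality holds if
all layers other than $W_j$ are non-zero.
\end{lemma}

\begin{proof}
The first bracket in \eqref{eq:G} lies in $\range(A^\T)$ if $j=1$, and in
$\range(W_{j-1}^\T)\subseteq\R q_{j-1}$ otherwise. The second equals $q_{h+1}$
if $j=h+1$, and lies in $\range(W_{j+1})\subseteq\R q_j$ otherwise. This proves
the inclusion.

If the other layers are non-zero, the second bracket is
$t_{j+1}\cdots t_{h+1}q_j\neq0$. As $s$ varies, the first bracket covers
$\range(A^\T)$ when $j=1$. When $j\ge2$ it covers the line $\R q_{j-1}$,
because $AW_1\cdots W_{j-1}=t_2\cdots t_{j-1}AA^\T p\,q_{j-1}^\T\ne0$.
\end{proof}

The two halves of the lemma give the two halves of the deep analogue of
Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:deep}
If the initial weights are aligned, so is every iterate. At any iterate whose
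layers other than $W_j$ are non-zero, $W_j=G_j(s)$ for some $s\in\R^n$.
\end{theorem}

\begin{proof}
At aligned weights the linear space $S_j$ contains $W_j$ and $G_j(r)$, and
hence $W_j-\alpha G_j(r)$. For the second claim, $W_j\in S_j=G_j(\R^n)$.
\end{proof}

\begin{corollary}\label{cor:deep}
Suppose that gradient descent starts from aligned weights and converges to
$(W_1,\dots,W_{h+1})$, where $W_2,\dots,W_{h+1}$ are non-zero. Then:
\begin{enumerate}
\item $W_1\cdots W_{h+1}=\theta^\star$;
\item each $W_j$ has the least norm among all $Z$ with
$AW_1\cdots W_{j-1}ZW_{j+1}\cdots W_{h+1}=b$.
\end{enumerate}
\end{corollary}

\begin{proof}
The limit is aligned because each $S_j$ is closed. Put
$\tau=t_2\cdots t_{h+1}\ne0$. The limit is a fixed point of the gradient step,
so $0=G_1(r)=\tau A^\T rq_1^\T$, and $r=0$. Its predictor $\tau A^\T p$ has
norm $|\tau|\|A^\T p\|=\|W_1\|\cdots\|W_{h+1}\|$, so Lemma~\ref{lem:norm}
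applies.
\end{proof}

No iterate is required to be non-zero here. Taking $h=1$ shows that the
assumption $x_k\ne0$ can be dropped from Corollary~\ref{cor:main}.

\subsection{Collapsing linear networks of any depth}

Gruber and Avron reduce training to $O(n)$ variables for $h=1,2$, and
conjecture that no such reduction exists for $h>2$ \cite[Section 4.1]{GA}.
Aligned weights with equal scales provide one.

\begin{theorem}\label{thm:collapse}
Suppose that the initial weights are aligned, with $p=p_0$ and
$t_2=\dots=t_{h+1}=\rho_0$. Then iterate $k$ has $p=p_k$ and
$t_2=\dots=t_{h+1}=\rho_k$, where
\begin{equation}\label{eq:collapse}
r_k=\rho_k^hAA^\T p_k-b,\qquad
p_{k+1}=p_k-\alpha\rho_k^hr_k,\qquad
\rho_{k+1}=\rho_k-\alpha\rho_k^{h-1}p_k^\T AA^\T r_k .
\end{equation}
\end{theorem}

\begin{proof}
When every $t_j$ equals $\rho$, the predictor is $\rho^hA^\T p$, and
\eqref{eq:G} gives $G_1(r)=\rho^hA^\T rq_1^\T$ and
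$G_j(r)=\rho^{h-1}(p^\T AA^\T r)\,q_{j-1}q_j^\T$ for $j\ge2$. The last
coefficient does not depend on $j$, so the scales remain equal and follow
\eqref{eq:collapse}.
\end{proof}

Algorithm~\ref{alg} implements this recursion. An iteration costs one product
with $A^\T$, one with $A$, a scalar power, and $O(n)$ further operations.

\begin{algorithm}[ht]
\caption{Collapsed iteration for $h$ hidden layers}\label{alg}
\begin{algorithmic}
\State Inputs: $A$, $b$, $\alpha$, $h$, $p\in\R^n$, $\rho\ne0$
\Repeat
  \State $z\gets A(A^\T p)$
  \State $r\gets\rho^hz-b$
  \State $(p,\rho)\gets(p-\alpha\rho^hr,\ \rho-\alpha\rho^{h-1}z^\T r)$
\Until{a stopping criterion is met}
\State Output: $\rho^hA^\T p$
\end{algorithmic}
\end{algorithm}

\subsection{Two hidden layers}

Let $e_1$ be the first standard basis vector. The initialization constructed in
\cite[Lemma 9]{GA} has the form
\begin{equation}\label{eq:init}
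W_1=A^\T ve_1^\T,\qquad W_2=e_1x_0^\T,\qquad x=x_0\neq0 .
\end{equation}
It is aligned, with $q_1=e_1$, $q_2=x_0/\|x_0\|$ and $t_2=t_3=\|x_0\|$. Hence
\cite[Corollary 14]{GA} is a special case of Corollary~\ref{cor:deep}. The
following is \cite[Theorem 12]{GA}, together with the exact condition under
which it holds.

\begin{corollary}\label{cor:two}
Start from \eqref{eq:init}, and let $(W_1,W_2,x)$ be an iterate with $x\ne0$.
Then $W_1=A^\T v'x^\T W_2^\T$ for some $v'\in\R^n$. Each of the statements
\[
W_2=W_1^\T A^\T ux^\T\ \text{ for some }u\in\R^n,
\qquad x\in\range(W_2^\T W_1^\T A^\T)
\]
holds if and only if $W_1\ne0$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:collapse} gives $\|W_2\|=\|x\|\ne0$. Apply
Theorem~\ref{thm:deep} with $j=1$ and, if $W_1\ne0$, with $j=2,3$. If $W_1=0$,
the displayed statements would force $W_2=0$ and $x=0$ respectively.
\end{proof}

The condition $W_1\ne0$ is absent from \cite[Theorem 12]{GA}, and it does not
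follow from the hypothesis made there that $x$ never vanishes. Take
$A=(1\ \ 0)$, $v=2$, $x_0=e_1$, $b=1$ and $\alpha=2$. Then \eqref{eq:collapse}
gives $p_1=0$, so $W_1$ vanishes after one step. However, all quantities stay
integral and $\rho_{k+1}=\rho_k(1-2p_kr_k)$ stays odd, so $x$ is never zero.%
\footnote{The proof of \cite[Lemma 9]{GA} uses $\|x_0\|=1$, as we do here,
although its printed formula is $x_0=A^\T v/\|A^\T v\|^2$.
Corollary~\ref{cor:two} covers both normalizations. For a counterexample with
the printed one, keep $A$ and $v$ and take $x_0=e_1/2$, $b=1/4$, $\alpha=32$.
Again $p_1=0$, while $p_k$ stays integral and $2\rho_k$ stays odd.}
The omission does not affect the conclusions of \cite{GA} about the limit.

\section{Conclusions}

The bi-optimality theorem comes down to two facts: a gradient step does not
change the direction shared by adjacent aligned layers, and such layers attain
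equality in $\|MN\|\le\|M\|\|N\|$. Neither fact depends on depth. Inequality
\eqref{eq:chain} also gives more than bi-optimality, since it shows that the
limit minimizes the product of the layer norms when all layers vary at once.

As in \cite{GA}, our statements about limits assume convergence. Determining
the step sizes for which \eqref{eq:collapse} converges, and how the rate
depends on $h$, is a natural next question, and one that can be studied in
$n+1$ variables.

\end{document}
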